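\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\hat\lambda}
\newcommand{\R}{\mathbb R}

\title{The Proximal Oracle Complexity of Consensus Optimization\\ with Unequal and Unknown Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods minimize a sum of $N$ convex functions by asking workers to solve proximal subproblems. The optimal number of requests is known when all workers share one known Lipschitz or smoothness constant. We determine it, up to logarithmic factors in $N$, when each worker has its own modulus of regularity, which may be Lipschitz, H\"older, smooth or mixed. We also determine the additional cost of not knowing the moduli. One method, \emph{budgeted consensus ADMM (BCADMM)}, attains the bound for all moduli by adapting a separate penalty on each worker.
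\end{abstract}

\section{Introduction}
Many distributed learning tasks have the form
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\ F(x)=\sum_{i=1}^N f_i(x)+g(x),
\end{equation}
where worker $i$ holds a convex loss $f_i:\R^d\to\R$ and a server holds a proper closed convex regularizer $g$. We assume that the domain of $g$ lies in the ball of radius $B$ about the origin. In consensus ADMM \citep{boyd} and its relatives, a worker receives a point, solves a proximal subproblem and replies. The basic measure of cost is the number of such calls needed to find an \emph{$\eps$-solution}, that is, a point with $F(x)-\min F\le\eps$.

\citet{ws} determined this number, up to a logarithm, for workers with a common known constant. For Lipschitz losses whose constants are equal and sum to $G$, the leading term is $\sqrt N GB/\eps$. Real workers hold different amounts of data and may use different losses, and the server seldom knows which of them are difficult. This leaves two questions. How many calls are needed when the workers are unequal? Can a method achieve that number without being told how they differ?

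We answer both. From the workers' moduli we define a total load $T$ and a number of passes $H$. Up to logarithmic factors in $N$, the complexity is
\[
N+T\quad\text{if the moduli are known},\qquad T+NH\quad\text{if they are not}.
\]
For Lipschitz constants $G_i$, with $w_i=G_iB/\eps$, these quantities are
\begin{equation}\label{eq:lip}
T=\Big(\sum_i w_i^{2/3}\Big)^{3/2},\qquad
H=\min\Big\{m\in\{1,2,\dots\}:\ \sum_i\min\{w_i^2,m\}\le m^2\Big\}.
\end{equation}
The lower bounds hold for every list of moduli and every randomized algorithm. The answer to the second question is negative: not knowing the constants can cost a factor of about $\sqrt N$. Even so, our adaptive method improves on the root-mean-square bound of \citet{katyusha} by a factor of up to about $N$.

The method builds on the adaptive consensus ADMM of \citet{xu}. Their idea is to let each worker tune its own penalty from local information, and to keep the iteration stable by bounding the total adaptation. We let a worker's penalty also decide how often that worker is called. The bound on adaptation then becomes a bound on oracle cost.

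\section{Related work}
ADMM converges under summable changes of a scalar penalty \citep{he,lorenz} or a diagonal one \citep{xu,lgf}. \citet{xu} prove an $O(1/k)$ rate whose constant contains the product of all relative changes. These methods call every worker in every iteration. In our analysis the changes enter additively.

For unequal known Lipschitz constants, \citet{katyusha} obtains the leading term $N\|w\|_2$ by smoothing. Randomized primal-dual and splitting methods allow non-uniform sampling \citep{spdhg,afc,nnt}. Optimizing the probabilities in the leading term of the bounds of \citet{spdhg} already gives the exponent $2/3$ in \eqref{eq:lip}, and we do not claim that exponent as new. \citet{zj} let workers communicate at different prescribed rates, and \citet{aspdhg} adapt stepsizes under fixed sampling. Adaptive sampling has been studied for gradient methods, both as a heuristic \citep{schmidt} and through regret bounds on the sampling variance \citep{namkoong,zhao}. \citet{grimmer} treats sums of unequal H\"older functions with full gradients, and \citet{rudomanov} study the gradient complexity of sums under generalized smoothness. To our knowledge, matching bounds for proximal calls were not known for unknown constants, or for general moduli.

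We use several existing techniques. Quadratic upper bounds with slack come from universal gradient methods \citep{nesterov}. Our outer step is a predictor--corrector multiplier step \citep{ct} with a relative error test \citep{ss} and accelerated weights \citep{cp}. Placing a randomized solver inside such a loop follows \citet{catalyst}, and our local gap is a version of the dual player's regret in \citet{wa}. The lower bounds use randomly rotated chains split between functions, as in \citet{ws}; see also \citet{as}.

\section{Consensus problems with unequal workers}
A \emph{call} to worker $i$ supplies a point $x\in\R^d$ and a penalty $\tau>0$. It returns $f_i(x)$, a subgradient at $x$, the point $u=\arg\min_u f_i(u)+\frac\tau2\|u-x\|^2$, and $f_i(u)$. A call to the server returns a proximal point of $g$. Algorithms access the problem only through calls, and we count both kinds.

A \emph{modulus} is a function $\varphi$ on $[0,\infty)$, zero at $0$ and positive elsewhere, such that $\varphi(r)/r$ is nondecreasing and $\varphi(r)/r^2$ is nonincreasing. It is therefore continuous and increasing. We say that $f_i$ has modulus $\varphi_i$ if
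\[
f_i(x)-f_i(u)-\ip{\lambda,x-u}\le\varphi_i(\|x-u\|)\qquad\text{for all }x,u\text{ and }\lambda\in\partial f_i(u).
\]
A $G$-Lipschitz function has modulus $2Gr$. A function whose gradient is $\nu$-H\"older with constant $L$ has modulus $Lr^{1+\nu}$. Sums and minima of moduli are moduli.

For a \emph{load} $n>0$, define the \emph{share}
\begin{equation}\label{eq:share}
\psi_i(n)=\sup\{\beta\ge0:\ \varphi_i(B\sqrt\beta/n)\ge\eps\beta\}\in[0,\infty].
\end{equation}
It will measure the fraction of the error $\eps$ caused by worker $i$ when that worker is called about $n$ times. The two complexity measures are
\begin{align}
T(\eps)&=\inf\Big\{\sum_i n_i:\ n_i>0,\ \sum_i\psi_i(n_i)\le1\Big\},\label{eq:T}\\
H(\eps)&=\min\Big\{m\in\{1,2,\dots\}:\ \sum_i\min\{\psi_i(m),1/m\}\le1\Big\}.\label{eq:H}
\end{align}
Thus $T$ is the cost of the best allocation of calls. Roughly, $H$ is the least $m$ such that $m$ uniform passes suffice for all but $m$ workers. Note that $H\le N$.

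\begin{lemma}\label{lem:share}
\begin{enumerate}
\item[(a)] $\psi_i$ is nonincreasing and tends to $0$ at infinity.
\item[(b)] $\varphi_i(r)\le\eps\,(n^2r^2/B^2+\psi_i(n))$ for all $r\ge0$ and $n>0$.
\item[(c)] If $0<\beta\le\psi_i(n)$ is finite, then $\varphi_i(r)\ge\eps\min\{n^2r^2/B^2,\ n\sqrt\beta\,r/B\}$.
\item[(d)] For integers $M\ge1$, $T(\eps/M)\le M\,T(\eps)$ and $H(\eps/M)\le M\,H(\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The ratio $\varphi_i(B\sqrt\beta/n)/\beta$ is continuous and nonincreasing in $\beta>0$. Hence the inequality in \eqref{eq:share} holds exactly when $\beta\le\psi_i(n)$. Part (a) follows because $\varphi_i(r)$ decreases to $0$ as $r$ does. For (b), every $\beta>\max\{n^2r^2/B^2,\psi_i(n)\}$ satisfies $\varphi_i(r)\le\varphi_i(B\sqrt\beta/n)<\eps\beta$. For (c), put $r_0=B\sqrt\beta/n$. Then $\varphi_i(r_0)\ge\eps\beta$ and $\varphi_i(r)\ge\varphi_i(r_0)\min\{r^2/r_0^2,r/r_0\}$. For (d), the inequality $\varphi_i(r/M)\le\varphi_i(r)/M$ shows that the share at load $Mn$ and accuracy $\eps/M$ is at most the share at load $n$ and accuracy $\eps$.
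\end{proof}

\section{Convergence analysis}\label{sec:conv}
We first analyze a consensus iteration with arbitrary worker-specific penalties. Its error splits into observable local terms, and each term is controlled by that worker's penalty alone. Section~\ref{sec:alg} chooses the penalties. In both sections we rescale $x$ and $F$ so that $B=\eps=1$ in \eqref{eq:share}, and aim for constant error.

\subsection{Consensus steps with a predicted center}
Fix an integer $m\ge1$ and define weights by
\[
A_0=(Nm)^{-2},\qquad a_k=\min\Big\{A_{k-1},\frac{\sqrt{A_{k-1}}}{3m}\Big\},\qquad A_k=A_{k-1}+a_k.
\]
For $k\ge1$ they satisfy
\begin{equation}\label{eq:weights}
2a_k\le A_k\le2A_{k-1},\qquad a_{k+1}\le2a_k.
\end{equation}
Let $\ell_i^0$ be a tangent of $f_i$ at the origin, meaning an affine minorant that is exact there. Start from
\begin{equation}\label{eq:init}
x^0=v^0=\arg\min_v\ g(v)+\sum_i\ell_i^0(v)+\frac{\|v\|^2}{2A_0}.
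\end{equation}
In step $k$, a worker with load $n_i$ uses the penalty $\tau_i^k=8n_i^2a_k/A_k$. Given multipliers $\lambda_i^{k-1}$ and a prediction $\xi^k$ of the next central variable, the step is
\begin{align}
u_i^k&=\arg\min_u\ f_i(u)+\frac{\tau_i^k}2\Big\|\xi^k-u+\frac{\lambda_i^{k-1}}{\tau_i^k}\Big\|^2,
\qquad \hl_i^k=\lambda_i^{k-1}+\tau_i^k(\xi^k-u_i^k),\label{eq:s1}\\
v^k&=\arg\min_v\ g(v)+\sum_i\ip{\hl_i^k,v}+\frac{\|v-v^{k-1}\|^2}{2a_k},\label{eq:s2}\\
\lambda_i^k&=\lambda_i^{k-1}+\tau_i^k(v^k-u_i^k),
\qquad x^k=\frac{A_{k-1}x^{k-1}+a_kv^k}{A_k}.\label{eq:s3}
\end{align}

\subsection{Preliminaries}
\textbf{Notation.} Optimality in \eqref{eq:s1} gives $\hl_i^k\in\partial f_i(u_i^k)$, so $\ell_i^k(x)=f_i(u_i^k)+\ip{\hl_i^k,x-u_i^k}$ is a tangent of $f_i$. Define
\begin{align*}
E_i^k&=\tfrac12a_k\tau_i^k\big(3\|v^k-\xi^k\|^2-\|\xi^k-u_i^k\|^2\big),\\
r_i^k&=A_kf_i(x^k)-A_{k-1}f_i(x^{k-1})-a_k\ell_i^k(v^k)-E_i^k,
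\qquad r^0=A_0\sum_i(f_i-\ell_i^0)(x^0).
\end{align*}
A sum of consecutive terms $r_i^k$ is a \emph{local gap} of worker $i$. Step $k$ is \emph{accurate} if
\begin{equation}\label{eq:test}
\sum_iE_i^k\le\tfrac12\|v^k-v^{k-1}\|^2.
\end{equation}
A step and all these quantities can be computed with $O(N)$ calls.

\medskip\noindent\textbf{Cocoercivity with slack.} The moduli enter the analysis of a step through one inequality.

\begin{lemma}\label{lem:coco}
Let $\ell$ be a tangent of $f_i$ with slope $y$, and let $\lambda\in\partial f_i(u)$. For every $n>0$,
\[
(f_i-\ell)(u)\ge\frac{\|\lambda-y\|^2}{4n^2}-\psi_i(n).
\]
\end{lemma}
\begin{proof}
Put $u'=u-(\lambda-y)/(2n^2)$. Lemma~\ref{lem:share}(b) gives
\[
0\le(f_i-\ell)(u')\le(f_i-\ell)(u)+\ip{\lambda-y,u'-u}+n^2\|u'-u\|^2+\psi_i(n).\qedhere
\]
\end{proof}

\subsection{Convergence criteria}
The local gaps certify the error, however the loads and multipliers are changed between steps.

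\begin{theorem}\label{thm:cert}
If steps $1,\dots,K$ are accurate, then
\[
A_K\big(F(x^K)-\min F\big)\le\frac12+r^0+\sum_i\sum_{k=1}^Kr_i^k.
\]
\end{theorem}
\begin{proof}
Let $x^*$ minimize $F$, and put $F^k=g+\sum_i\ell_i^k\le F$. Strong convexity of the objective in \eqref{eq:s2} gives
\[
a_kF^k(v^k)+\tfrac12\|v^k-v^{k-1}\|^2+\tfrac12\|v^k-x^*\|^2\le a_kF(x^*)+\tfrac12\|v^{k-1}-x^*\|^2.
\]
Convexity of $g$, the definition of $r_i^k$, and \eqref{eq:test} give
\[
A_kF(x^k)-A_{k-1}F(x^{k-1})\le a_kF^k(v^k)+\tfrac12\|v^k-v^{k-1}\|^2+\sum_ir_i^k.
\]
In the same way, \eqref{eq:init} gives $A_0F(x^0)+\frac12\|v^0-x^*\|^2\le A_0F(x^*)+\frac12\|x^*\|^2+r^0$. Sum these inequalities and use $\|x^*\|\le1$.
\end{proof}

The next lemma is what makes local adaptation possible. Once a worker resets its multiplier, its subsequent local gap is bounded by its own share. The bound does not depend on the worker's earlier penalties or on any other worker.

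\begin{lemma}\label{lem:local}
Suppose that $\lambda_i^j\in\partial f_i(x^j)$, and that worker $i$ follows \eqref{eq:s1} and \eqref{eq:s3} with load $n$ in steps $j+1,\dots,K$. Then, for arbitrary predictions,
\[
\sum_{k=j+1}^Kr_i^k\le A_K\psi_i(n).
\]
\end{lemma}
\begin{proof}
Drop the index $i$, write $\psi=\psi_i(n)$, and assume $\psi<\infty$. Let $\ell$ be a tangent of $f$ at $x^K$, with slope $y$. Since $A_Kf(x^K)=A_j\ell(x^j)+\sum_{k=j+1}^Ka_k\ell(v^k)$,
\begin{equation}\label{eq:split}
\sum_{k=j+1}^Kr^k=A_j(\ell-f)(x^j)+\sum_{k=j+1}^K\big[a_k(\ell-\ell^k)(v^k)-E^k\big].
\end{equation}
Moreover, $(\ell-\ell^k)(v^k)=\ip{y-\hl^k,v^k-u^k}+(\ell-f)(u^k)$. Put $s_k=a_k/\tau^k=A_k/(8n^2)$. By \eqref{eq:s3},
\[
a_k\ip{y-\hl^k,v^k-u^k}
=\frac{s_k}2\Big(\|y-\lambda^{k-1}\|^2-\|y-\lambda^k\|^2+\|\hl^k-\lambda^k\|^2-\|\hl^k-\lambda^{k-1}\|^2\Big).
\]
By Lemma~\ref{lem:coco} and $2a_k\le A_k$,
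\[
a_k(\ell-f)(u^k)\le a_k\psi-\frac{a_k}{4n^2}\|y-\hl^k\|^2
\le a_k\psi-\frac{a_k}{8n^2}\|y-\lambda^k\|^2+s_k\|\hl^k-\lambda^k\|^2.
\]
We have $E^k=\frac{s_k}2(3\|\hl^k-\lambda^k\|^2-\|\hl^k-\lambda^{k-1}\|^2)$, and \eqref{eq:weights} gives $s_{k+1}\le s_k+a_k/(4n^2)$. Hence
\[
a_k(\ell-\ell^k)(v^k)-E^k\le a_k\psi+\frac{s_k}2\|y-\lambda^{k-1}\|^2-\frac{s_{k+1}}2\|y-\lambda^k\|^2.
\]
The last sum in \eqref{eq:split} is therefore at most $(A_K-A_j)\psi+\frac{s_{j+1}}2\|y-\lambda^j\|^2$. By Lemma~\ref{lem:coco}, the term before it is at most $A_j\psi-\frac{A_j}{4n^2}\|y-\lambda^j\|^2$. Since $s_{j+1}/2\le A_j/(8n^2)$, the claim follows.
\end{proof}

\section{Budgeted consensus ADMM (BCADMM)}\label{sec:alg}
Larger penalties reduce the bound on the local gaps, but they make accurate prediction more expensive. We impose a budget under which a prediction costs $O(N\log 2N)$ calls, and then show that a local doubling rule stays within it.

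\subsection{Bounded adaptivity}
Each worker keeps a counter $c_i\ge1$ and uses the load
\[
n_i=m+N(c_i-1).
\]
\begin{assumption}\label{as:budget}
The counters satisfy $\sum_i(c_i-1)\le5m$. In particular, $\sum_in_i\le6Nm$.
\end{assumption}

\subsection{Randomized prediction}
Fix a step $k$ and abbreviate $a=a_k$, $\tau_i=\tau_i^k$ and $\lambda_i=\lambda_i^{k-1}$. Define
\[
\sigma=\frac{8m^2a}{A_k},\qquad\theta_i=\frac m{n_i},\qquad p_i=\frac{n_i}{\sum_jn_j},\qquad
\gamma=\frac m{\sum_jn_j},\qquad\eta=\frac\gamma\sigma,\qquad\kappa=36N^2.
\]
Under Assumption~\ref{as:budget},
\begin{equation}\label{eq:par}
a\sigma\le1,\quad\theta_i\le1,\quad\tau_i\theta_i^2=\sigma,\quad p_i\theta_i=\gamma\in\Big[\frac1{6N},1\Big],\quad\sum_i\tau_i\le\kappa\sigma.
\end{equation}
Let $\tilde g=g+\|\cdot-v^{k-1}\|^2/(2a)$, which is $\sigma$-strongly convex. Start from $\xi=v^{k-1}$ and $y_i=\lambda_i$, and repeat the following $J=\lceil9N\ln(168\kappa^3)\rceil$ times.
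\begin{enumerate}
\item Compute $z=\arg\min_z\tilde g(z)+\sum_j\ip{y_j,z}+\|z-\xi\|^2/(2\eta)$.
\item Draw $i$ with probability $p_i$. Find $u$ and $y_i^+\in\partial f_i(u)$ such that
\begin{equation}\label{eq:inner}
z-u=\frac{y_i^+-\lambda_i}{\tau_i}+\frac{y_i^+-y_i}{\theta_i\tau_i}.
\end{equation}
\item Set $\xi\leftarrow z-\eta(y_i^+-y_i)/((1+2\gamma)p_i)$, and then $y_i\leftarrow y_i^+$.
\end{enumerate}
The final $\xi$ is the prediction $\xi^k$. Each repetition makes one call to the server and one call to worker $i$, with penalty $\theta_i\tau_i/(1+\theta_i)$. This is a variant of the method of \citet{spdhg}. Its dual stepsize $\theta_i\tau_i=\sqrt{\sigma\tau_i}$ is a geometric mean of a central and a local curvature, as in the spectral rule of \citet{xu}.

\begin{proposition}\label{prop:pred}
Under Assumption~\ref{as:budget}, the resulting step is accurate with probability at least $1/2$, conditionally on the past.
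\end{proposition}
\begin{proof}
The envelope $M_i(v)=\min_uf_i(u)+\ip{\lambda_i,v-u}+\frac{\tau_i}2\|v-u\|^2$ is convex and has a $\tau_i$-Lipschitz gradient. Let $v^*$ minimize $\tilde g+\sum_iM_i$, and put $y_i^*=\nabla M_i(v^*)$. Then $-\sum_iy_i^*\in\partial\tilde g(v^*)$, and $y_i^*\in\partial f_i(u_i^*)$ for $u_i^*=v^*-(y_i^*-\lambda_i)/\tau_i$.

Consider one repetition, and define $y_i^+$ by \eqref{eq:inner} for every $i$. Monotonicity of $\partial f_i$ gives
\begin{equation}\label{eq:mono}
2\theta_i\tau_i\ip{z-v^*,y_i^+-y_i^*}\ge(1+2\theta_i)\|y_i^+-y_i^*\|^2-\|y_i-y_i^*\|^2+\|y_i^+-y_i\|^2.
\end{equation}
Strong monotonicity of $\partial\tilde g$ gives
\[
(1+2\gamma)\|z-v^*\|^2\le\|\xi-v^*\|^2-2\eta\sum_i\ip{z-v^*,y_i-y_i^*}.
\]
Write $\xi^+$ for the updated $\xi$. Expanding the square and averaging over the draw yields
\[
(1+2\gamma)\,\mathbb E\|\xi^+-v^*\|^2\le\|\xi-v^*\|^2-2\eta\sum_i\ip{z-v^*,y_i^+-y_i^*}+\eta^2\sum_i\frac{\|y_i^+-y_i\|^2}{p_i}.
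\]
Multiply by $\sigma$ and insert \eqref{eq:mono}. By \eqref{eq:par}, $\sigma\eta/(\theta_i\tau_i)=\sigma\eta^2/p_i=p_i/\tau_i$. The terms $\|y_i^+-y_i\|^2$ therefore cancel, leaving
\[
\sigma(1+2\gamma)\mathbb E\|\xi^+-v^*\|^2+\sum_i\frac{p_i(1+2\theta_i)}{\tau_i}\|y_i^+-y_i^*\|^2
\le\sigma\|\xi-v^*\|^2+\sum_i\frac{p_i}{\tau_i}\|y_i-y_i^*\|^2.
\]
Define $\Phi=\sigma(1+2\gamma)\|\xi-v^*\|^2+\sum_i(1+2\theta_i)\|y_i-y_i^*\|^2/\tau_i$. Since $y_i$ is unchanged with probability $1-p_i$,
\[
\mathbb E\Phi^+\le\sigma\|\xi-v^*\|^2+\sum_i\frac{1+2\theta_i-2\gamma}{\tau_i}\|y_i-y_i^*\|^2
\le\Big(1-\frac{2\gamma}3\Big)\Phi\le\Big(1-\frac1{9N}\Big)\Phi.
\]
Initially $\Phi\le3\Delta$, where $\Delta=\|v^{k-1}-v^*\|^2/a+\sum_i\|\lambda_i-y_i^*\|^2/\tau_i$. Put $e=\|\xi^k-v^*\|$. By Markov's inequality and the choice of $J$, with probability at least $1/2$,
\begin{equation}\label{eq:good}
28\kappa^3\sigma e^2\le\Delta.
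\end{equation}

It remains to deduce \eqref{eq:test} from \eqref{eq:good}. The test is equivalent to
\[
3\|v^k-\xi^k\|^2\sum_i\tau_i\le\hat\Delta,\qquad\text{where }
\hat\Delta=\frac{\|v^k-v^{k-1}\|^2}a+\sum_i\frac{\|\hl_i^k-\lambda_i\|^2}{\tau_i}.
\]
Since $\hl_i^k=\nabla M_i(\xi^k)$, we have $\|\hl_i^k-y_i^*\|\le\tau_ie$. Nonexpansiveness of the proximal map in \eqref{eq:s2} then gives $\|v^k-v^*\|\le ae\sum_i\tau_i$. By \eqref{eq:par}, $\|v^k-\xi^k\|\le2\kappa e$ and $\|v^k-v^*\|^2/a\le\kappa^2\sigma e^2$. So the left side of the test is at most $12\kappa^3\sigma e^2$, and $\Delta\le2\hat\Delta+4\kappa^2\sigma e^2$. With \eqref{eq:good}, the latter gives $\hat\Delta\ge12\kappa^3\sigma e^2$.
\end{proof}

\subsection{Safeguarding and complexity}
Worker $i$ records its local gap $R_i$ since its last reset. If a trial step would push $R_i$ above $2c_i/m$, the step is discarded, and the worker doubles its counter and resets its multiplier. All other variables are kept. The server stores $r^0$ and the gaps from before resets in a scalar $P$. Algorithm~\ref{alg} runs this procedure in phases with increasing $m$.

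\begin{algorithm}[t]
\caption{Budgeted consensus ADMM (BCADMM)}\label{alg}
\begin{algorithmic}[1]
\FOR{$m=m_0,2m_0,4m_0,\dots$, where $m_0=\lceil\log_22N\rceil$}
\STATE Initialize by \eqref{eq:init}. Set $P=r^0$, $k=1$, $c_i=1$, $R_i=0$, and take $\lambda_i^0\in\partial f_i(x^0)$
\WHILE{$A_{k-1}<1$ and Assumption~\ref{as:budget} holds}
\STATE Predict $\xi^k$ and compute the trial step \eqref{eq:s1}--\eqref{eq:s3}
\IF{\eqref{eq:test} fails}
\STATE Discard the trial
\ELSIF{$R_i+r_i^k>2c_i/m$ for some $i$}
\STATE Discard the trial and choose one such $i$
\STATE $P\leftarrow P+R_i$, \ $R_i\leftarrow0$, \ $c_i\leftarrow2c_i$; \ reset $\lambda_i^{k-1}\in\partial f_i(x^{k-1})$
\ELSE
\STATE Accept the trial: $R_i\leftarrow R_i+r_i^k$ for all $i$, and $k\leftarrow k+1$
\ENDIF
\ENDWHILE
\STATE If $A_{k-1}\ge1$ and $P+\sum_iR_i\le34$, \textbf{return} $x^{k-1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

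\begin{theorem}\label{thm:upper}
Given only $N$, $B$ and $\eps$, run Algorithm~\ref{alg} on $x\mapsto35F(Bx)/\eps$. Its output, multiplied by $B$, is always an $\eps$-solution. If the $f_i$ have moduli $\varphi_i$, the expected number of calls is
\[
O\big((T(\eps)+NH(\eps)+N\log2N)\log2N\big).
\]
If the moduli are known, a single phase with preset counters uses $O((T(\eps)+N\log2N)\log2N)$ calls in expectation. All implied constants are universal.
\end{theorem}
\begin{proof}
We work with the rescaled problem. Its measures are $T=T(\eps/35)\le35T(\eps)$ and $H=H(\eps/35)\le35H(\eps)$. The quantity $P+\sum_iR_i$ equals $r^0$ plus the sum of all $r_i^k$ over accepted steps. By Theorem~\ref{thm:cert}, any output therefore has error below $35$.

We show that a phase with $m\ge H$ and $Nm>T$ returns an output. Choose $n_i^*>0$ with $\sum_in_i^*\le Nm$ and $\sum_i\psi_i(n_i^*)\le1$. By monotonicity, we also have
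\begin{equation}\label{eq:cap}
\sum_i\min\{\psi_i(m),1/m\}\le1.
\end{equation}

\emph{The budget holds.} Every trial has $A_k<2$. Apply Lemma~\ref{lem:local} to the accepted steps since worker $i$'s last reset, followed by the trial. It gives $R_i+r_i^k\le2\psi_i(n_i)$. Thus $c_i$ is doubled only when
\begin{equation}\label{eq:raise}
\psi_i(n_i)>c_i/m.
\end{equation}
The first doubling requires $\psi_i(m)>1/m$, so by \eqref{eq:cap} at most $m$ workers ever double. Just before any doubling, there are two cases. If $n_i<n_i^*$, then $c_i<1+n_i^*/N$. Otherwise \eqref{eq:raise} gives $c_i<m\psi_i(n_i^*)$. Hence at all times
\[
c_i-1\le1+2n_i^*/N+2m\psi_i(n_i^*).
\]
Summing over the workers that double gives $\sum_i(c_i-1)\le5m$.

\emph{The final test holds.} Lemma~\ref{lem:share}(b) and $\|x^0\|\le1$ give $r^0\le A_0\sum_i((n_i^*)^2+\psi_i(n_i^*))\le2$. A doubling from $c$ to $2c$ adds at most $2c/m$ to $P$, so $P\le2+\frac2m\sum_i(c_i-1)\le12$. Workers with $c_i\ge2$ have $R_i\le4(c_i-1)/m$, for a total of at most $20$. The others have $R_i\le2\min\{\psi_i(m),1/m\}$, for a total of at most $2$. Thus $P+\sum_iR_i\le34$.

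\emph{Cost.} Consider any phase. An accepted step with $a_k=A_{k-1}$ doubles the weight and requires $A_{k-1}\le1/(9m^2)$, so there are at most $2\log_2N$ such steps. Every other accepted step has
\[
\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{a_k}{(1+\sqrt2)\sqrt{A_{k-1}}}\ge\frac1{8m},
\]
so there are at most $8m$ of those. There are at most $5m+1$ counter doublings. By Proposition~\ref{prop:pred}, the expected number of trials is $O(m+\log2N)$, and each costs $O(N\log2N)$ calls. Summing over the phases proves the first bound.

If the moduli are known, take $m=\lfloor T/N\rfloor+1$ and start from $c_i=1+n_i^*/N+m\psi_i(n_i^*)$. Then Assumption~\ref{as:budget} holds and \eqref{eq:raise} never does. Also $P+\sum_iR_i\le2+2\sum_i\psi_i(n_i^*)\le4$, so this phase returns an output.
\end{proof}

\section{Lower bounds \& Applications}
We now show that both bounds in Theorem~\ref{thm:upper} are optimal up to the logarithms, for every list of moduli.

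\begin{theorem}\label{thm:lower}
There is a universal $c_0>0$ with the following property. Fix $B$, $\eps$ and moduli $\varphi_1,\dots,\varphi_N$, and consider a randomized algorithm that makes at most $Q$ calls.
\begin{enumerate}
\item[(a)] Suppose it finds an $\eps$-solution with probability at least $2/3$ on every instance, in every dimension, in which each $f_i$ has modulus $\varphi_i$. Then $Q\ge c_0(N+T(\eps))$.
\item[(b)] Suppose it does so whenever the workers have these moduli in some order. Then $Q\ge c_0(T(\eps)+NH(\eps))$.
\end{enumerate}
\end{theorem}

In (b), the algorithm may know the whole list and lack only its assignment to workers. By Markov's inequality, the theorem also bounds the expected cost of algorithms that are always correct.

\subsection{Hard instances}
Take $B=\eps=1$ in \eqref{eq:share}. An instance consists of \emph{chains}. Chain $t$ has a length $k_t$, a parameter $\beta_t>0$ and a height $h_t>0$, where $\sum_tk_th_t^2\le1$. Put $K=\sum_tk_t$, and draw $K$ uniformly random orthonormal vectors $e_{t,j}\in\R^d$, $1\le j\le k_t$. Let $b(x)=\delta\sqrt{1+\|x\|^2}$ for a small $\delta>0$. The \emph{links} of chain $t$ are
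\[
l_{t,1}(x)=h_t-\ip{e_{t,1},x}-b(x),\qquad l_{t,j}(x)=\ip{e_{t,j-1}-e_{t,j},x}-b(x)\quad(j\ge2).
\]
A \emph{block} is a set $I$ of links of one chain $t$, no two of them consecutive. Write $l_I(x)$ for the vector of their values, and define
\begin{equation}\label{eq:block}
q_I(x)=\frac1{16}\max_{y\ge0,\ \|y\|\le k_t\sqrt{\beta_t}}\Big\{\ip{y,l_I(x)}-\frac{\|y\|^2}{2k_t^2}\Big\}
=\frac1{16}\chi_t\big(\|l_I(x)_+\|\big).
\end{equation}
Here $\chi_t$ is convex and increasing, with $\chi_t(r)=k_t^2r^2/2$ for $r\le\sqrt{\beta_t}/k_t$.

We partition the links into blocks and give each block to a worker or to the server. Each party holds at most two blocks, from different chains. Worker $i$ may hold a block of chain $t$ only if $\beta_t\le\psi_i(k_t)$. With $\Gamma=\sum_tk_t^{3/2}\sqrt{\beta_t}$, set
\[
f_i=\Gamma b+\sum_{I\text{ held by }i}q_I.
\]
The function $g$ is the indicator of the unit ball, plus a function of this form if the server holds a block.

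\begin{lemma}\label{lem:valid}
These functions are convex, and remain so if links are deleted. For sufficiently small $\delta$, each $f_i$ has modulus $\varphi_i$, and $\min F\le10^{-4}$.
\end{lemma}
\begin{proof}
For fixed vectors $y$ in \eqref{eq:block}, a party's function is an affine function plus a multiple of $b$. The multiple is nonnegative because $\|y\|_1\le k_t^{3/2}\sqrt{\beta_t}$. Maximizing over $y$ preserves convexity.

Both $b$ and $\nabla b$ are $\delta$-Lipschitz. The linear parts of the links in a block are orthogonal and have norm at most $\sqrt2$. So the Jacobian $D(x)$ of $l_I$ has norm at most $\sqrt2+\delta\sqrt K\le2$. The maximizer $y(x)$ in \eqref{eq:block} is the projection of $k_t^2l_I(x)$ onto a convex set, and $16\nabla q_I=D^\top y$. This vector has norm at most $2k_t\sqrt{\beta_t}$ and Lipschitz constant at most $4k_t^2+\Gamma\delta\le5k_t^2$. By Lemma~\ref{lem:share}(c), if worker $i$ holds $I$, the linearization error of $q_I$ at distance $r$ is at most
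\[
\tfrac14\min\{k_t^2r^2,\ k_t\sqrt{\beta_t}\,r\}\le\tfrac14\varphi_i(r).
\]
The linearization error of $\Gamma b$ is at most $2\Gamma\delta\min\{r^2,r\}$. For small $\delta$ this is at most $\varphi_i(r)/2$, because $\varphi_i(r)\ge\varphi_i(1)\min\{r^2,r\}$.

Finally, the point $\sum_{t,j}h_te_{t,j}$ lies in the unit ball and makes every link negative. Hence $\min F\le\sqrt2(N+1)\Gamma\delta$.
\end{proof}

We compare the algorithm's run with an \emph{ideal run}, in which each chain's links are revealed in order. The first unrevealed link of a chain is its \emph{next} link. When a party is called, every next link that it holds is revealed, together with that link's vector $e_{t,j}$. The call is then answered using the party's function with all unrevealed links deleted. A chain is \emph{finished} once all its links are revealed.

\begin{lemma}\label{lem:ideal}
Fix $Q$, take $\delta$ sufficiently small, and then take $d$ sufficiently large. With probability at least $0.9$, the true and ideal runs coincide, and their output $\hat x$ either lies outside the unit ball or satisfies
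\begin{equation}\label{eq:unfinished}
\sum_jl_{t,j}(\hat x)\ge h_t/2\qquad\text{for every unfinished chain }t.
\end{equation}
\end{lemma}
\begin{proof}
Consider the at most $2Q+1$ query points, proximal points and outputs of the ideal run. Given the algorithm's randomness and the assignment of blocks, each such point $x$ is determined by the vectors revealed so far, including those revealed by the current call. Conditionally on them, each unrevealed vector $e$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. So $|\ip{e,x}|>\delta\|x\|/4$ has probability at most $16/(\delta^2(d-K))$. For large $d$, with probability at least $0.9$ none of these events occurs.

Assume this. When a call is answered, the called party holds no next link, because it holds no two consecutive links. Each of its unrevealed links thus involves two unrevealed vectors. At the query point and at the ideal proximal point, such a link is at most $\delta\|x\|/2-b(x)<0$. The true and truncated functions therefore agree near both points. By convexity they give the same answers, and by induction the runs coincide.

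If $\|\hat x\|\le1$ and chain $t$ is unfinished, its links sum to $h_t-\ip{e_{t,k_t},\hat x}-k_tb(\hat x)\ge h_t-\delta/4-\sqrt2k_t\delta$. For small $\delta$ this is at least $h_t/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{The term $N$.} Let $g$ be the indicator of $[-B,B]$. Give a uniformly random worker the function $\pm2\eps x/B$ with a random sign, and give the others zero. Linear functions have every modulus. If $Q\le N/4$, the special worker is called with probability at most $1/4$. No point is an $\eps$-solution for both signs, so the success probability is at most $5/8$. Hence $Q>N/4$.

For the other terms, let $T$, $H$ and the shares refer to accuracy $2000\eps$, and rescale so that this accuracy and $B$ equal $1$. The algorithm must then reach error $1/2000$. By Lemma~\ref{lem:share}(d), it suffices to prove $Q=\Omega(T)$ in (a) and $Q=\Omega(NH)$ in (b). Since $Q>N/4$, we may assume $T>4N$ and $H\ge13$, respectively.

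\medskip\noindent\textbf{The term $T$.} Put $K=\lceil T/2\rceil-1$, so that $2K<T$ and $K\ge T/4>N$. Let $k_i$ be the largest positive integer with $\psi_i(k_i)\ge k_i/(2K)$, or zero if there is none. If $\sum_i(k_i+1)\le2K$, the loads $k_i+1$ would be feasible in \eqref{eq:T}, contradicting $2K<T$. Thus $\sum_ik_i>K$. Decrease the $k_i$ until their sum is $K$; the positive ones still satisfy $\psi_i(k_i)\ge k_i/(2K)$. Relabel so that $k_1\ge k_2\ge\cdots$.

For each $t$ with $k_t>0$, create a chain of length $k_t$ with $\beta_t=k_t/(2K)$ and $h_t=\sqrt{\beta_t/k_t}$. Give its odd links to worker $t$ and its even links to worker $t-1$, where worker $0$ is the server. This is allowed, since $\sum_tk_th_t^2=1/2$ and $\psi_{t-1}(k_t)\ge\psi_{t-1}(k_{t-1})\ge\beta_t$ for $t\ge2$.

A call reveals at most two links. If $Q\le K/4$, the unfinished chains therefore have total length at least $K/2$, and their $\beta_t$ sum to at least $1/4$. By \eqref{eq:unfinished}, the positive parts of the links of such a chain have Euclidean norm at least $\sqrt{\beta_t}/(2k_t)$. One of its two blocks then has $\|l_I(\hat x)_+\|\ge\sqrt{\beta_t}/(3k_t)$, and so $q_I(\hat x)\ge\beta_t/288$. With probability at least $0.9$, the error is at least $1/1152-10^{-4}>1/2000$. Hence $Q>K/4\ge T/16$, which proves (a).

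\medskip\noindent\textbf{The term $NH$.} We use many chains in parallel and hide each link at a different worker. Put $m=H-1$, $k=\lfloor m/12\rfloor\ge H/24$ and $N'=\lfloor N/2\rfloor$. Relabel so that the numbers $\alpha_i=\min\{\psi_i(m),1/m\}$ are nonincreasing. Their sum exceeds $1$ by \eqref{eq:H}, so
\[
\sum_{t=1}^{\lfloor N'/k\rfloor}k\,\alpha_{tk}\ \ge\ \sum_{i=k}^{N'}\alpha_i\ \ge\ \frac13-\frac km\ \ge\ \frac14.
\]
Choose $0\le\beta_t\le\alpha_{tk}$ with $\sum_tk\beta_t=1/4$. For each positive $\beta_t$, create a chain of length $k$ and height $\sqrt{\beta_t}$. Give its $j$th link, as a block by itself, to worker $i=(t-1)k+j$. This is allowed because $\beta_t\le\alpha_i\le\psi_i(k)$. Now permute the workers uniformly at random. In the ideal run, all workers without a revealed link answer with the same function $\Gamma b$.

Fix a chain $t$. Call its $j$th link \emph{fast} if it is revealed within $N/16$ calls after link $j-1$, or after the start if $j=1$. Condition on the algorithm's randomness, all vectors, the positions of the other chains' links, and the positions of links $1,\dots,j-1$ of chain $t$. This determines the ideal run until link $j$ is revealed. The position of link $j$ is still uniform over at least $N/2$ workers. Hence the link is fast with probability at most $1/8$.

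Suppose $Q\le Nk/32$. A finished chain has at least $k/2$ fast links, so by Markov's inequality each chain finishes with probability at most $1/4$. By Markov's inequality again, with probability at least $1/2$ the numbers $k\beta_t$ of the unfinished chains sum to at least $1/8$. By \eqref{eq:unfinished} and Jensen's inequality, each unfinished chain contributes at least
\[
\frac k{16}\,\chi_t\Big(\frac{\sqrt{\beta_t}}{2k}\Big)=\frac{k\beta_t}{128}
\]
to $F(\hat x)$. With probability at least $0.4$, the error is at least $1/1024-10^{-4}>1/2000$. Hence $Q>Nk/32\ge NH/768$. Together with (a), this proves (b). \qed

\subsection{Applications}
\textbf{Lipschitz losses.} Hinge and absolute losses have moduli $\varphi_i(r)=G_ir$, where $G_i$ is twice the Lipschitz constant. Then $\psi_i(n)=w_i^2/n^2$ with $w_i=G_iB/\eps$. The best loads are proportional to $w_i^{2/3}$, which gives \eqref{eq:lip}. By the gradient bound in the proof of Lemma~\ref{lem:valid}, the chain instances are themselves $G_i/2$-Lipschitz for small $\delta$. Only the elementary bound $Q>N/4$ uses an unrestricted linear term.

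We have $T\le N\|w\|_2$ by H\"older's inequality, and $H\le\lceil\|w\|_2\rceil$. Up to logarithms, BCADMM therefore always matches the bound $N+N\|w\|_2$ of \citet{katyusha}, without knowing any $G_i$. Table~\ref{tab} shows that it can gain a factor $N$ over that bound, and that knowing the constants can be worth a factor $\sqrt N$.

\begin{table}[h]
\centering
\caption{Calls for three lists of Lipschitz constants, up to constant and logarithmic factors.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Constants & $N+N\|w\|_2$ & Optimal, known & Optimal, unknown\\
\hline
All $w_i=1$ & $N^{3/2}$ & $N^{3/2}$ & $N^{3/2}$\\
Two $w_i=N$, the rest $N^{-1/2}$ & $N^2$ & $N$ & $N$\\
$\sqrt N$ of the $w_i=N^{1/4}$, the rest $N^{-1/2}$ & $N^{3/2}$ & $N$ & $N^{3/2}$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{H\"older losses.} Regression with the loss $|\cdot|^{1+\nu}$, $0\le\nu<1$, has moduli $L_ir^{1+\nu}$. Put $\omega_i=B(L_i/\eps)^{1/(1+\nu)}$ and $q=2(1+\nu)/(1-\nu)$. Then $\psi_i(n)=(\omega_i/n)^q$, and
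\[
T=\Big(\sum_i\omega_i^{q/(q+1)}\Big)^{(q+1)/q},\qquad
H=\min\Big\{m:\ \sum_i\min\{\omega_i^q,m^{q-1}\}\le m^q\Big\}.
\]
If all $L_i=L/N$, then $H\le\lceil T/N\rceil$ and the complexity is $N+\sqrt N\,B(L/\eps)^{1/(1+\nu)}$ up to logarithms. This interpolates between the Lipschitz and smooth rates of \citet{ws}. The theorems apply equally when the exponent differs between workers, and BCADMM needs neither the exponents nor the constants.

\section{Conclusion}
Up to logarithmic factors, problem \eqref{eq:prob} takes $N+T$ proximal calls when the workers' moduli are known and $T+NH$ calls when they are not. Worker-specific penalties with a bound on their total adaptation attain the second rate for all moduli at once. The upper and lower bounds differ by a factor $O(\log 2N)$ once the complexity exceeds $N\log 2N$, and by $O(\log^2 2N)$ in general. We have not closed this gap. The lower bounds also require high dimension, so fewer calls may suffice when $d$ is small.

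\begin{thebibliography}{99}\small
\bibitem[Alacaoglu et al.(2022)]{afc} A. Alacaoglu, O. Fercoq, and V. Cevher. On the convergence of stochastic primal-dual hybrid gradient. \emph{SIAM J. Optim.}, 2022.
\bibitem[Allen-Zhu(2018)]{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{JMLR}, 2018.
\bibitem[Arjevani and Shamir(2015)]{as} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NIPS}, 2015.
\bibitem[Boyd et al.(2011)]{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 2011.
\bibitem[Chambolle and Pock(2011)]{cp} A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vis.}, 2011.
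\bibitem[Chambolle et al.(2018)]{spdhg} A. Chambolle, M. J. Ehrhardt, P. Richt\'arik, and C.-B. Sch\"onlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. \emph{SIAM J. Optim.}, 2018.
\bibitem[Chambolle et al.(2024)]{aspdhg} A. Chambolle, C. Delplancke, M. J. Ehrhardt, C.-B. Sch\"onlieb, and J. Tang. Stochastic primal-dual hybrid gradient algorithm with adaptive step sizes. \emph{J. Math. Imaging Vis.}, 2024.
\bibitem[Chen and Teboulle(1994)]{ct} G. Chen and M. Teboulle. A proximal-based decomposition method for convex minimization problems. \emph{Math. Program.}, 1994.
\bibitem[Grimmer(2024)]{grimmer} B. Grimmer. On optimal universal first-order methods for minimizing heterogeneous sums. \emph{Optim. Lett.}, 2024.
\bibitem[He et al.(2000)]{he} B. He, H. Yang, and S. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. \emph{J. Optim. Theory Appl.}, 2000.
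\bibitem[Lin et al.(2015)]{catalyst} H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NIPS}, 2015.
\bibitem[Lin et al.(2026)]{lgf} J. Lin, P. J. Goulart, and L. Furieri. Learning over-relaxation policies for ADMM with convergence guarantees. arXiv:2604.26932, 2026.
\bibitem[Lorenz and Tran-Dinh(2019)]{lorenz} D. A. Lorenz and Q. Tran-Dinh. Non-stationary Douglas--Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. \emph{Comput. Optim. Appl.}, 2019.
\bibitem[Namkoong et al.(2017)]{namkoong} H. Namkoong, A. Sinha, S. Yadlowsky, and J. C. Duchi. Adaptive sampling probabilities for non-smooth optimization. \emph{ICML}, 2017.
\bibitem[Nesterov(2015)]{nesterov} Y. Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 2015.
\bibitem[Nguyen-Trung et al.(2026)]{nnt} N. Nguyen-Trung, I. Necoara, and Q. Tran-Dinh. Optimistic gradient algorithms with randomized coordinate and variance reduction strategies for composite inclusions. arXiv:2611.00334, 2026.
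\bibitem[Rudomanov et al.(2026)]{rudomanov} M. Rudomanov, I. Fomin, A. V. Gasnikov, and F. S. Stonyakin. Descending Everest, Part II: Oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171, 2026.
\bibitem[Schmidt et al.(2015)]{schmidt} M. Schmidt, R. Babanezhad, M. O. Ahmed, A. Defazio, A. Clifton, and A. Sarkar. Non-uniform stochastic average gradient method for training conditional random fields. \emph{AISTATS}, 2015.
\bibitem[Solodov and Svaiter(1999)]{ss} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 1999.
\bibitem[Wang and Abernethy(2018)]{wa} J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. \emph{NeurIPS}, 2018.
\bibitem[Woodworth and Srebro(2016)]{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
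\bibitem[Xu et al.(2017)]{xu} Z. Xu, G. Taylor, H. Li, M. A. T. Figueiredo, X. Yuan, and T. Goldstein. Adaptive consensus ADMM for distributed optimization. \emph{ICML}, 2017.
\bibitem[Zhang and Jaillet(2025)]{zj} J. Zhang and P. Jaillet. Multi-timescale gradient sliding for distributed optimization. Preprint, 2025.
\bibitem[Zhao et al.(2023)]{zhao} B. Zhao, B. Lyu, and M. Kolar. L-SVRG and L-Katyusha with adaptive sampling. \emph{TMLR}, 2023.
\end{thebibliography}

\end{document}
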